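# Non-Classical Parameterised States have Maximal Excess Risk in the Limit of Many Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Salmon, Strelchuk and Arvidsson-Shukur showed that, under least-squares loss, only classical parametrised states have an optimal measurement. They asked when approximately optimal measurements exist. We answer the additive version of this question in the limit of many independent sensors. Each sensor carries the same continuous, finite-dimensional family of states, with its own parameter from a compact set. The loss is continuous, convex in the estimate, zero at the true value, and averaged over the sensors. The smallest excess risk that one measurement can guarantee against all competitors is zero for classical states. For every other state it tends to the whole minimax risk, which is the trivial upper bound. We also find the limit when $q$ qubits per sensor may be stored, for all $q$ except one threshold value. It is a single-sensor formula involving the Koashi–Imoto entropy. For smooth one-parameter pure states under least-squares loss, the excess risk reaches the quantum Cramér–Rao bound when first the number of copies and then the number of sensors tend to infinity. Finally, when the parameter set has positive volume, any fixed positive excess risk is attainable outside an exponentially small fraction of parameter space.

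## 1 Introduction

A quantum system must often be measured before one has decided how the data will be analysed. Salmon, Strelchuk and Arvidsson-Shukur [1] call a measurement *optimal* if this never costs anything: whatever another measurement and estimator achieve, it can match at every parameter value. They proved that classical (mutually commuting) families have such a measurement and that, under least-squares loss on a convex parameter set, no other family does. They then defined additive, multiplicative and local versions of approximate optimality, gave sufficient conditions for each, and left a characterisation open. Their no-go theorem does not say how large the unavoidable excess risk is.

In this paper, we show that for many independent sensors the excess risk is as large as it could be. A minimax measurement trivially has excess risk at most the minimax risk, because no competitor has negative risk. We prove that, for *every* non-classical state, no measurement improves on this guarantee in the limit. We then determine the limiting excess risk when a given number of qubits per sensor may be kept unmeasured. Finally, we show that the obstruction survives for many copies of a pure state, and that it is confined to an exponentially small part of parameter space.

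When the prior is known, the situation is very different: the square-root measurement is within a factor of two of the least mean square error [2], and related bounds hold for other losses [3]. The cost of receiving side information only after measuring has been studied for particular discrimination tasks, including with bounded quantum memory [4], and it underlies information locking [5]. The closest result on memory is Koashi and Imoto's rate for *reconstructing* the states of a known source when classical storage is free [6], whose exponential strong converse was recently proved by Kuroiwa [7]. Those results do not give ours. A small excess risk does not require reconstruction of the state, our prior is unknown, and we need the value of the excess risk below the threshold.

Our lower bound uses priors supported on random codes. Classically, a random code above capacity is as hard to estimate as an independent sequence [8, 9]. We apply this phenomenon in the gap between the accessible and Holevo informations [10], and show that such a gap persists whenever the memory is below the Koashi–Imoto entropy. That step adapts two further ideas: affine entropy bounds, as in entropy accumulation [11], and low-degree polynomials that control a tensor norm, as in quantum blowing-up lemmas [12].

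## 2 Technical Background

We make the following assumptions throughout. The parameter space $\Theta\subset\mathbb R^p$ is compact, and $\rho(\theta)$ is a continuous family of states on a finite-dimensional space. Estimates lie in the convex hull $\mathcal A$ of $\Theta$. The loss $L:\mathcal A\times\Theta\to[0,L_{\max}]$ is continuous, convex in its first argument, and satisfies $L(\theta,\theta)=0$. Least squares is the main example. Measurements have finitely many outcomes, with no bound on their number. Logarithms are to base two.

A measurement $M=\{M_k\}$ with estimator $\hat\theta_M$ has risk
$$R(\hat\theta_M,\theta)=\sum_k \mathrm{Tr}[\rho(\theta)M_k]\,L(\hat\theta_M(k),\theta).$$
Its Bayes risk $R_\pi(\hat\theta_M)$ is the average of this function under a prior $\pi$. We write $r(\pi)$ for the infimum of the Bayes risk over all measurement-estimator pairs. The minimax risk is $r^*=\max_\pi r(\pi)$ (see Appendix A). The family $\rho(\theta)$ is *classical* if its members have a common eigenbasis.

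Following [1], $M$ is *$\epsilon$-additively optimal* if for every pair $(F,\hat\theta_F)$ there is an estimator $\hat\theta_M$ with
$$R(\hat\theta_M,\theta)\le R(\hat\theta_F,\theta)+\epsilon\qquad\text{for all }\theta. \tag{1}$$
It is *$\eta$-multiplicatively optimal* if the same holds with right-hand side $(1+\eta)R(\hat\theta_F,\theta)$. It is *$\epsilon$-additively and $\delta$-locally optimal* if (1) is required only outside a set of volume at most $\delta$, which may depend on $(F,\hat\theta_F)$.

We apply these definitions to $N$ sensors with separate parameters $\boldsymbol\theta\in\Theta^N$. The state and loss are
$$\rho_N(\boldsymbol\theta)=\rho(\theta_1)\otimes\dots\otimes\rho(\theta_N),\qquad L_N(\boldsymbol a,\boldsymbol\theta)=\frac1N\sum_{i=1}^N L(a_i,\theta_i).$$
Both $M$ and $F$ may act jointly on all the sensors. We define $\epsilon_N$ as the infimum of those $\epsilon$ for which an $\epsilon$-additively optimal measurement exists. The symbols $r(\pi)$ and $r^*$ always refer to one sensor.

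## 3 Approximately Optimal Measurements on Many Sensors

Applying a nearly minimax strategy to each sensor shows that $\epsilon_N\le r^*$ for every state and every $N$. Our first theorem says that only classical states do better in the limit.

**Theorem 3.1.** *If $\rho(\theta)$ is classical, then $\epsilon_N=0$ for all $N$. Otherwise,*
$$\lim_{N\to\infty}\epsilon_N=r^*.$$
*Suppose, in the non-classical case, that also $L(a,\theta)>0$ whenever $a\neq\theta$. Then $r^*>0$, and there is $c>0$ such that, for all large $N$, no measurement is $2^{cN}$-multiplicatively optimal.*

The classical case is Theorem 3.1 of [1]. The rest is proved in Appendices B and C, and we give the idea here.

*Proof Sketch.* Choose a prior $\pi$ with $r(\pi)$ close to $r^*$ whose states do not all commute. Draw codewords in $\Theta^N$ independently from $\pi^{\otimes N}$, at a rate just below the Holevo information of $\pi$. A competitor adapted to the code identifies the codeword, so its risk is exponentially small. A measurement chosen before the code extracts information at a strictly lower rate. Its outcome is therefore compatible with exponentially many codewords, and knowing the code no longer helps to estimate any coordinate. Its risk is at least $r(\pi)-o(1)$. ∎

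The limit does not depend on how strongly the states fail to commute. An arbitrarily small non-classical perturbation of a classical family changes it from zero to the full minimax risk. This is consistent with the sufficient conditions of [1], which require the whole $N$-sensor state to be close to a classical one.

## 4 Measurements with Quantum Memory

Storing all the sensors would remove the excess risk. We now ask how much is gained by storing less.

A *$q$-measurement* is a quantum instrument $\mathcal M$ on the $N$ sensors, with a classical outcome and a quantum output $E$ of dimension at most $2^{qN}$. An estimator for $\mathcal M$ may measure $E$, in a way that depends on the outcome, before returning an estimate. We define $\epsilon_N(q)$ through (1), with unrestricted competitors $F$. For $q=0$ such an estimator is a randomised estimator, and by convexity of the loss it may be replaced by its mean. Hence $\epsilon_N(0)=\epsilon_N$.

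The answer involves the Koashi–Imoto decomposition [13, 14]. The joint support of the states splits as $\bigoplus_z\mathcal Q_z\otimes\mathcal K_z$, with
$$\rho(\theta)=\bigoplus_z p_z(\theta)\,\rho_z(\theta)\otimes\omega_z . \tag{2}$$
The states $\omega_z$ do not depend on $\theta$, and any channel that fixes all the $\rho(\theta)$ leaves the label $z$ and the factors $\mathcal Q_z$ undisturbed. For a prior $\pi$, write the mean state as $\bar\rho_\pi=\bigoplus_z\bar p_z\,\bar\rho_z\otimes\omega_z$, and set
$$s(\pi)=\sum_z\bar p_z\,S(\bar\rho_z),\qquad q^*=\max_\pi s(\pi).$$
The decomposition used here is always that of the whole family. We have $q^*=0$ exactly when the family is classical. For pairwise non-orthogonal pure states, $s(\pi)=S(\bar\rho_\pi)$.

**Theorem 4.1.** *For $q\ge0$ with $q\ne q^*$,*
$$\lim_{N\to\infty}\epsilon_N(q)=\begin{cases} r^*(q):=\max\{r(\pi): s(\pi)\ge q\}, & q<q^*,\\ 0, & q>q^*.\end{cases}$$

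The lower bound follows from a more detailed statement. We call a prior *spanning* if it has finite support and its states have the same linear span as the whole family.

**Proposition 4.2.** *Let $\pi$ be spanning and $0\le q<s(\pi)$. There is $c>0$ such that the following holds for all large $N$. For every $q$-measurement $\mathcal M$ there is a prior on $\Theta^N$ under which*

1. *every estimator for $\mathcal M$ has Bayes risk at least $r(\pi)-2^{-cN}$, and*
2. *some measurement-estimator pair has Bayes risk at most $2^{-cN}$.*

The proposition is proved in Appendix B, and the theorem in Appendix C.

*Proof Sketch.* A channel that preserves the Holevo information of a spanning prior must preserve the factors $\mathcal Q_z$. A chain rule then shows that storing fewer than $s(\pi)$ qubits per sensor loses Holevo information at a positive rate. A polynomial filter upgrades this average statement to one that holds with exponentially small error, and the random-code argument applies. For the upper bound, we first estimate the mean state of the sensors gently. If its entropy is below $q$, we compress and store the state. Otherwise we use a strategy that is minimax among priors with $s(\pi)\ge q$. ∎

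As an example, take $\Theta=\{0,1\}$, least-squares loss, and two pure states with overlap $\alpha\in(0,1)$. The functions $r$ and $s$ are concave and symmetric under exchange of the two states, so both are maximal at the uniform prior. The formula for the least Bayes risk [15] gives $r^*=\alpha^2/4$, while $q^*$ is the binary entropy of $(1+\alpha)/2$. Thus
$$\lim_{N\to\infty}\epsilon_N(q)=\begin{cases}\alpha^2/4,&q<q^*,\\0,&q>q^*.\end{cases}$$
In the limit, a memory holding 99% of the qubits needed for compression gives the same guarantee as no memory at all.

## 5 Many Copies and Local Optimality

It was suggested in [1] that many copies of a pure state should have an approximately optimal measurement when the quantum Fisher information can be saturated. The excess risk certainly tends to zero when the minimax risk does. With many parameters, however, nothing better is true.

**Theorem 5.1.** *Let $\Theta$ be a compact interval and $L$ the least-squares loss. Let $|\psi(\theta)\rangle$ be a continuously differentiable family of unit vectors with quantum Fisher information $\mathcal F(\theta)>0$. Write $\epsilon_{N,n}(q)$ for $\epsilon_N(q)$ when each sensor holds $|\psi(\theta_i)\rangle^{\otimes n}$. For every fixed $q\ge0$,*
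$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ n\,\epsilon_{N,n}(q)\ \ge\ \max_{\theta\in\Theta}\frac1{\mathcal F(\theta)} .$$

The bound is attained by the Mach–Zehnder state $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$ on any closed interval on which $\sin\theta>0$. Here $\mathcal F=1$. Measuring each qubit in the basis $|\pm\rangle$ and inverting the observed frequency gives risk $(1+o(1))/n$ uniformly in $\theta$. This measurement saturates the quantum Fisher information at every parameter value. Yet in the above limit its excess risk is the entire Cramér–Rao bound, and no other measurement has a better guarantee.

The priors in Proposition 4.2 are concentrated on codes. Our last result shows that they must be concentrated on small sets, and that the combined relaxation proposed in [1] is available to non-classical states.

**Theorem 5.2.** *Suppose $\Theta$ has positive volume $|\Theta|$, and let $\epsilon>0$. There are a single-sensor measurement $M$ and $c>0$ such that, for all large $N$, $M^{\otimes N}$ is $\epsilon$-additively and $2^{-cN}|\Theta|^N$-locally optimal.*

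Both theorems are proved in Appendix D.

## 6 Conclusion

In the limit of many sensors, the no-go theorem of [1] holds in its strongest quantitative form. The additive excess risk is zero for classical states and is the minimax risk for all others. Quantum memory reduces it according to the formula in Theorem 4.1, and it can be made arbitrarily small by excluding an exponentially small fraction of the parameters.

Our results are asymptotic in the number of sensors, and the constants come partly from a compactness argument. It would be useful to know how many sensors are needed for a given family. We have also not determined the limit at $q=q^*>0$, or the best local guarantee when no additive error is allowed.

## Appendix A: Preliminaries

**Bayes risks.** The set of priors is convex and weakly compact. The risk functions of all single-sensor strategies form a convex set, which is uniformly bounded and equicontinuous because $\rho$ and $L$ are uniformly continuous. Thus $r(\pi)$ is concave and weakly continuous. For any non-empty, closed, convex set $\mathcal S$ of priors, the minimax theorem [16] gives
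$$\inf_{(M,\hat\theta_M)}\ \max_{\pi\in\mathcal S}R_\pi(\hat\theta_M)=\max_{\pi\in\mathcal S}r(\pi). \tag{3}$$

**Removing the redundant factors.** Finitely many of the $\rho(\theta)$ span the whole family, so the Koashi–Imoto theorem applies to it. Discarding and re-preparing the states $\omega_z$ in (2) are channels that do not depend on $\theta$. Composing strategies with these channels shows that $r(\pi)$, $\epsilon_N(q)$ and the validity of Proposition 4.2 are unchanged when the $\omega_z$ are removed.

In Appendices B and C we therefore take the sensor space to be $B=\bigoplus_z\mathcal Q_z$. Let $P_z$ project onto $\mathcal Q_z$, and put $\mathcal P(X)=\sum_zP_zXP_z$. In this form the Koashi–Imoto theorem reads as follows [6, Eq. (9)].

**(KI)** If a channel $\Lambda$ on $B$ fixes every $\rho(\theta)$, then its Kraus operators are linear combinations of the $P_z$. In particular, $\mathcal P\circ\Lambda=\mathcal P$.

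For a block-diagonal state $\tau$, put $s(\tau)=S(\tau)-H(\{\mathrm{Tr}P_z\tau\})$, so that $s(\pi)=s(\bar\rho_\pi)$. This is a conditional entropy, and hence is concave and continuous.

If the family is classical, applying (KI) to the measurement in a common eigenbasis shows that every $\mathcal Q_z$ is one-dimensional, so $q^*=0$. If it is not classical, some $\mathcal Q_z$ has dimension at least two. A spanning prior has a full-rank mean state, so it then has $s(\pi)>0$.

**Other results that we use.** Besides standard entropy inequalities, Uhlmann's theorem and Hoeffding's inequality, we need the following.

* **Recovery** [17]. For any state $\omega_{TEE'}$ there is a channel $\mathcal R:E\to EE'$ such that the root fidelity of $\mathcal R(\omega_{TE})$ with $\omega_{TEE'}$ is at least $2^{-I(T:E'|E)/2}$.
* **Continuity** [18]. The conditional entropy $S(V|E)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim V$.
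* **Random coding** [19]. Let $\{\pi_t,\rho_t\}$ be a finite ensemble with mean $\tau$. Draw $K$ codewords independently from $\pi^{\otimes N}$, and let $P_e$ be the average error of the square-root decoder. For $y\in(0,1)$,
$$\mathbb E P_e\le (K-1)^y\Big(\sum_t\pi_t\,\mathrm{Tr}[\rho_t^{1-y}\tau^y]\Big)^N. \tag{4}$$
* **Gentle measurement** [20]. If $P$ is a projector and $\mathrm{Tr}P\sigma\ge1-\delta$ for a state $\sigma$, then $\|P\sigma P-\sigma\|_1\le2\sqrt\delta$.

## Appendix B: Proof of Proposition 4.2

We present the proof as a series of lemmas. The first shows that a small memory loses information on average. The next two make this statement hold with exponentially small error. We then apply it to a random code.

Fix a spanning prior $\pi$ and $0\le q<s(\pi)$. Let $T$ be the support of $\pi$, and put $m=|T|$, $\rho_t=\rho(t)$ and $\tau=\bar\rho_\pi$. Define
$$\chi=S(\tau)-\sum_t\pi_tS(\rho_t),\qquad h_0=H(\pi)-\chi\ge0 .$$
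Choose purifications $|\varphi_t\rangle_{UB}$ of the $\rho_t$, and set
$$|\varphi\rangle_{VB}=\sum_t\sqrt{\pi_t}\,|t\rangle_T|\varphi_t\rangle_{UB},\qquad V=TU .$$
For a state on $VE$, the symbol $S(T|E)$ denotes the conditional entropy after measuring $T$ and discarding $U$. The symbol $S(V|E)$ refers to the unmeasured state. Thus $S(T|B)_\varphi=h_0$.

For an operator $X$ on one site, we write $\bar X=\frac1N\sum_iX_i$. "Exponentially small" means at most $2^{-cN}$ for all large $N$, where $c$ and the threshold on $N$ depend only on $\rho$, $L$, $\pi$ and $q$.

**Lemma B.1.** *There is a Hermitian operator $A$ on $V$ with $\mathrm{Tr}A\varphi_V>h_0$ such that, for every $N$ and every state $\omega$ on $V^NE$ with $\dim E\le2^{qN}$,*
$$S(T^N|E)_\omega\ge N\,\mathrm{Tr}\bar A\omega .$$

*Proof.* Fix $q'$ with $q<q'<s(\pi)$. We claim that there is $\eta>0$ such that, for every channel $\mathcal N:B\to E$ with finite-dimensional output, the state $\mathcal N(\varphi)$ satisfies
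$$S(T|E)\le h_0+\eta\quad\Longrightarrow\quad -S(V|E)\ge q'. \tag{5}$$

Suppose not. Data processing gives $S(T|E)\ge h_0$, so there are channels $\mathcal N_j$ with $S(T|E)\to h_0$ and $-S(V|E)<q'$. For isometric extensions $B\to EE'$ of these channels,
$$I(T:E'|E)=S(T|E)-h_0\to0.$$
Apply the recovery theorem and then undo the isometry. This gives channels $\mathcal D_j:E\to B$ such that $\Lambda_j=\mathcal D_j\circ\mathcal N_j$ satisfies $\Lambda_j(\rho_t)\to\rho_t$ for all $t\in T$.

Pass to a subsequence with $\Lambda_j\to\Lambda$. Since $\pi$ is spanning, $\Lambda$ fixes the whole family, so $\mathcal P\circ\Lambda=\mathcal P$ by (KI). By data processing,
$$-S(V|E)_{\mathcal N_j(\varphi)}\ \ge\ -S(V|B)_{\mathcal P\Lambda_j(\varphi)}\ \longrightarrow\ -S(V|B)_{\mathcal P(\varphi)}=s(\pi).$$
The last equality holds because $\mathcal P(\varphi)$ has marginal $\tau$ on $B$ and is a mixture of orthogonal pure states with weights $\mathrm{Tr}P_z\tau$. This contradicts $q'<s(\pi)$ and proves (5).

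Put $\lambda=\eta/(q'+\log\dim V)$. For a state $\sigma$ on $V$, define
$$g(\sigma)=\inf\{S(T|E)_\omega-\lambda S(V|E)_\omega:\ \omega_V=\sigma\},$$
where $E$ has any finite dimension. Every extension of $\varphi_V$ has the form $\mathcal N(\varphi)$. If the hypothesis of (5) holds, the quantity being minimised is at least $h_0+\lambda q'$. If it fails, the quantity is at least $h_0+\eta-\lambda\log\dim V$, which is the same number. Hence $g(\varphi_V)\ge h_0+\lambda q'$.

The function $g$ is finite. It is convex, since the label of a mixture can be added to $E$. It is continuous, since Uhlmann's theorem extends nearby states of $V$ to equally nearby states of $VE$, and the continuity bound does not involve $\dim E$. So $g$ is the supremum of its affine minorants. We can therefore choose a Hermitian $A'$ with
$$g(\sigma)\ge\mathrm{Tr}A'\sigma\ \text{ for all }\sigma,\qquad \mathrm{Tr}A'\varphi_V>h_0+\lambda q .$$

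Now let $\omega$ be a state on $V^NE$. The chain rule and data processing give
$$S(T^N|E)=\sum_iS(T_i|T^{<i}E),\qquad S(V^N|E)\le\sum_iS(V_i|T^{<i}E),$$
where the registers $T^{<i}$ have been measured. Consequently
$$S(T^N|E)-\lambda S(V^N|E)\ge\sum_ig(\omega_{V_i})\ge N\,\mathrm{Tr}\bar A'\omega .$$
Since $S(V^N|E)\ge-\log\dim E\ge-qN$, the operator $A=A'-\lambda q$ has the required properties. ∎

Define $\gamma>0$ by $\mathrm{Tr}A\varphi_V=h_0+5\gamma$. Let $\Pi$ be the spectral projector of $\bar A$ for $[h_0+4\gamma,\infty)$, and put
$$h=N(h_0+2\gamma).$$
By Hoeffding's inequality, $\|(1-\Pi)\varphi^{\otimes N}\|$ is exponentially small.

We write a vector on $V^NE$ as $\xi=\sum_{\boldsymbol t}|\boldsymbol t\rangle\otimes\xi_{\boldsymbol t}$, with $\boldsymbol t\in T^N$. We regard each $\xi_{\boldsymbol t}$ as a matrix with rows indexed by $E$ and columns by $U^N$. The marginal on $E$ is then $\xi_E=\sum_{\boldsymbol t}\xi_{\boldsymbol t}\xi_{\boldsymbol t}^\dagger$. For any operator $Y$ on $V^N$ we have $(Y\xi)_E\le\|Y\|^2\xi_E$.

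**Lemma B.2.** *There is $\kappa>0$ such that the following holds for all large $N$. Suppose $\dim E\le2^{qN}$, $\Pi\xi=\xi$ and $\xi_E\le w\mathbb 1$ for some $w>0$. Form $\zeta$ by keeping, in the singular value decomposition of each $\xi_{\boldsymbol t}$, the terms whose squared singular value exceeds $w2^{-h}$. Then $\|\zeta\|^2\le2^{-\kappa N}\|\xi\|^2$.*

*Proof.* By rescaling, assume $\|\xi\|=1$. Put $\delta=\|\zeta\|^2=\langle\xi|\zeta\rangle$, and suppose $\delta>2^{-\kappa N}$, with $\kappa$ to be chosen below. We construct a state that violates Lemma B.1.

Define the norm $\|v\|_*=\sum_{\boldsymbol t}\|v_{\boldsymbol t}\|_1$. If $v$ is a unit vector, the eigenvalues of its measured state on $T^NE$ are the squared singular values of the $v_{\boldsymbol t}$. Comparison with the Rényi entropy of order $1/2$ gives
$$S(T^NE)_v\le2\log\|v\|_* . \tag{6}$$
Each singular value $x$ kept in $\zeta$ satisfies $x\le x^2(2^h/w)^{1/2}$. Thus
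$$\|\zeta\|_*\le(2^h/w)^{1/2},\qquad \zeta_E\le\xi_E\le w\mathbb 1 .$$

Let $a=\|A\|+1$ and $G=\bar A+a$, so that $1\le G\le2a$. In the basis of $T$, the operator $A+a$ is an $m\times m$ array of operators on $U$, each of norm at most $2a$. Applying it to one site therefore multiplies $\|\cdot\|_*$ by at most $2am$. By the triangle inequality, the same is true of $G$.

Let $k=\lceil\beta N\rceil$, with $\beta>0$ to be chosen, and put
$$\nu=\|G^k\zeta\|,\qquad v=G^k\zeta/\nu,\qquad b=h_0+4\gamma+a\ge1.$$
Since $\delta=\langle\xi|\Pi\zeta\rangle\le\|\Pi\zeta\|$, we have $\nu\ge b^k\delta\ge\delta$. Jensen's inequality for the spectral distribution of $G$ in the state $\zeta/\sqrt\delta$ gives
$$\langle v|G|v\rangle=\frac{\langle\zeta|G^{2k+1}|\zeta\rangle}{\langle\zeta|G^{2k}|\zeta\rangle}\ge\Big(\frac{\nu^2}{\delta}\Big)^{1/(2k)}\ge b\,\delta^{1/(2k)}\ge b\,2^{-\kappa/(2\beta)} . \tag{7}$$

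On the other hand,
$$\|v\|_*\le\frac{(2am)^k(2^h/w)^{1/2}}{\nu},\qquad v_E\le\frac{(2a)^{2k}w}{\nu^2}\,\mathbb 1 .$$
The first bound controls $S(T^NE)_v$ through (6), and the second bounds $S(E)_v$ from below. The factors of $w$ cancel, leaving
$$S(T^N|E)_v\le h+2k\log(4a^2m)+4\kappa N . \tag{8}$$
Inserting (7) and (8) into Lemma B.1 gives
$$h_0+4\gamma-b\big(1-2^{-\kappa/(2\beta)}\big)\le h_0+2\gamma+2(\beta+1/N)\log(4a^2m)+4\kappa .$$
Choose $\beta$ with $2\beta\log(4a^2m)\le\gamma/2$. Then choose $\kappa$ with $b(1-2^{-\kappa/(2\beta)})+4\kappa\le\gamma/2$. The inequality now implies $\gamma\le(2/N)\log(4a^2m)$, which is false for large $N$. ∎

We regard a $q$-measurement $\mathcal M$ as a channel whose output consists of the classical outcome and $E$. Put
$$\sigma_{\boldsymbol t}=\mathcal M(\rho_N(\boldsymbol t)),\qquad \pi_{\boldsymbol t}=\prod_i\pi_{t_i},\qquad \bar\sigma=\sum_{\boldsymbol t}\pi_{\boldsymbol t}\sigma_{\boldsymbol t}.$$

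**Lemma B.3.** *For all large $N$ and every $q$-measurement, there are operators $\tilde\sigma_{\boldsymbol t}$ with*
$$0\le\tilde\sigma_{\boldsymbol t}\le2^{N(\chi-\gamma)}\bar\sigma,\qquad\sum_{\boldsymbol t}\pi_{\boldsymbol t}\mathrm{Tr}\,\tilde\sigma_{\boldsymbol t}\le1,$$
*such that $\Delta=\sum_{\boldsymbol t}\pi_{\boldsymbol t}\|\sigma_{\boldsymbol t}-\tilde\sigma_{\boldsymbol t}\|_1$ is exponentially small.*

*Proof.* The conclusions are preserved when outcomes are merged. We may therefore assume that each outcome $x$ has a single Kraus operator $\Gamma_x$. Put $\Phi_x=\Gamma_x\varphi^{\otimes N}$, a vector on $V^NE$. Then $\Phi=\bigoplus_x\Phi_x$ is a unit vector, and
$$\pi_{\boldsymbol t}\sigma_{\boldsymbol t}=\bigoplus_x\Phi_{x,\boldsymbol t}\Phi_{x,\boldsymbol t}^\dagger,\qquad\bar\sigma=\bigoplus_x(\Phi_x)_E .$$
Let $\xi_x=\Pi\Phi_x$ and $\xi=\bigoplus_x\xi_x$. Then $(\xi_x)_E\le(\Phi_x)_E$. Moreover $\|\Phi-\xi\|=\|(1-\Pi)\varphi^{\otimes N}\|$, which is exponentially small.

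We next divide each $\xi_x\neq0$ into pieces with nearly flat marginals. Let $J=\lceil(q+1)N\rceil$. For $0\le j<J$, put $w_{x,j}=2^{-j}\|\xi_x\|^2$, and let $Q_{x,j}$ be the spectral projector of $(\xi_x)_E$ for $(w_{x,j}/2,w_{x,j}]$. The eigenvalues outside these intervals sum to at most $2^{qN-J}\|\xi_x\|^2\le2^{-N}\|\xi_x\|^2$.

Since $Q_{x,j}$ acts on $E$, it commutes with $\Pi$. So Lemma B.2 applies to $Q_{x,j}\xi_x$ with $w=w_{x,j}$. Remove the part $\zeta$ defined there and call the remainder $\psi_{x,j}$. By construction,
$$\psi_{x,j,\boldsymbol t}\,\psi_{x,j,\boldsymbol t}^\dagger\le2^{-h}w_{x,j}Q_{x,j}.$$
Set $\Psi_x=\sum_j\psi_{x,j}$, with $\Psi_x=0$ if $\xi_x=0$, and $\Psi=\bigoplus_x\Psi_x$. Pieces with different $j$ are orthogonal, so
$$\|\Psi\|\le1,\qquad\|\xi-\Psi\|^2\le2^{-\kappa N}+2^{-N}.$$
The operator Cauchy–Schwarz inequality gives
$$\Psi_{x,\boldsymbol t}\Psi_{x,\boldsymbol t}^\dagger\le J\sum_j\psi_{x,j,\boldsymbol t}\,\psi_{x,j,\boldsymbol t}^\dagger\le2J\,2^{-h}(\Phi_x)_E . \tag{9}$$

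Call $\boldsymbol t$ typical if $\pi_{\boldsymbol t}\ge2^{-N(H(\pi)+\gamma/2)}$. Define $\tilde\sigma_{\boldsymbol t}=\pi_{\boldsymbol t}^{-1}\bigoplus_x\Psi_{x,\boldsymbol t}\Psi_{x,\boldsymbol t}^\dagger$ for typical $\boldsymbol t$, and $\tilde\sigma_{\boldsymbol t}=0$ otherwise. The trace bound follows from $\|\Psi\|\le1$. By (9),
$$\tilde\sigma_{\boldsymbol t}\le2J\,2^{N(\chi-3\gamma/2)}\bar\sigma\le2^{N(\chi-\gamma)}\bar\sigma$$
for large $N$.

Finally, use $\|XX^\dagger-YY^\dagger\|_1\le(\|X\|_2+\|Y\|_2)\|X-Y\|_2$ and the Cauchy–Schwarz inequality to obtain
$$\Delta\le2\|\Phi-\Psi\|+\Pr[\boldsymbol t\text{ is not typical}].$$
Both terms are exponentially small, the second by Hoeffding's inequality. ∎

*Proof of Proposition 4.2.* Fix $\mathcal M$. Draw $K=\lceil2^{N(\chi-\gamma/2)}\rceil$ codewords $\boldsymbol t^{(1)},\dots,\boldsymbol t^{(K)}$ independently from $\pi^{\otimes N}$. Our prior will choose one of them uniformly at random.

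We first bound the risk of the competitor that decodes and returns the decoded codeword. Its Bayes risk is at most $L_{\max}P_e$. As $y\to0$,
$$\log\sum_t\pi_t\mathrm{Tr}[\rho_t^{1-y}\tau^y]=-y\chi+O(y^2).$$
Taking a small fixed $y$ in (4) shows that $\mathbb EP_e$ is exponentially small.

We now turn to $\mathcal M$, using a second-moment covering argument. For a site $i$ and a value $u\in T$, put
$$Z_{i,u}=\frac1K\sum_{j=1}^K\mathbf 1[t_i^{(j)}=u]\,\sigma_{\boldsymbol t^{(j)}},\qquad D=\frac1N\sum_{i,u}\|Z_{i,u}-\mathbb EZ_{i,u}\|_1 .$$
Define $\tilde Z_{i,u}$ in the same way from the $\tilde\sigma_{\boldsymbol t}$. Hölder's inequality gives $\|Y\|_1\le\|\bar\sigma^{-1/4}Y\bar\sigma^{-1/4}\|_2$ for any $Y$ on the support of $\bar\sigma$. By independence of the codewords and Lemma B.3,
$$\big(\mathbb E\|\tilde Z_{i,u}-\mathbb E\tilde Z_{i,u}\|_1\big)^2\le\frac1K\sum_{\boldsymbol t}\pi_{\boldsymbol t}\mathrm{Tr}\big[\tilde\sigma_{\boldsymbol t}\,\bar\sigma^{-1/2}\tilde\sigma_{\boldsymbol t}\,\bar\sigma^{-1/2}\big]\le\frac{2^{N(\chi-\gamma)}}K\le2^{-\gamma N/2}.$$
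Hence $\mathbb ED\le2\Delta+m2^{-\gamma N/4}$. We can therefore fix a code for which $D+P_e$ is exponentially small. This gives statement 2.

Any estimator for $\mathcal M$, even one that depends on the code, is a POVM $\{W_{\boldsymbol a}\}$ on the output of $\mathcal M$ labelled by estimates. Its Bayes risk is
$$\frac1N\sum_{i,u}\sum_{\boldsymbol a}L(a_i,u)\,\mathrm{Tr}[W_{\boldsymbol a}Z_{i,u}].$$
Replacing each $Z_{i,u}$ by its mean changes this by at most $L_{\max}D$. The mean is
$$\mathbb EZ_{i,u}=\pi_u\,\mathcal M\big(\tau^{\otimes(i-1)}\otimes\rho_u\otimes\tau^{\otimes(N-i)}\big).$$
After this replacement, the $i$-th term is the Bayes risk under $\pi$ of a single-sensor strategy: append copies of $\tau$, apply $\mathcal M$ and $W$, and return $a_i$. It is thus at least $r(\pi)$. The original Bayes risk is at least $r(\pi)-L_{\max}D$, which gives statement 1. ∎

## Appendix C: Proofs of Theorems 4.1 and 3.1

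*Proof of Theorem 4.1, lower bound.* Let $\pi$ be spanning with $s(\pi)>q$. Averaging (1) over the prior in Proposition 4.2 gives
$$\epsilon_N(q)\ge r(\pi)-2\cdot2^{-cN}$$
for large $N$.

Now let $q<q^*$, and take a prior attaining $r^*(q)$. Mixing in a small amount of a prior attaining $q^*$ makes $s>q$, by concavity. Spanning priors are weakly dense, and $r$ and $s$ are continuous. So there are spanning priors with $s(\pi)>q$ and $r(\pi)$ arbitrarily close to $r^*(q)$. Hence $\liminf_N\epsilon_N(q)\ge r^*(q)$. ∎

*Proof of Theorem 4.1, upper bound.* Fix $\beta>0$. Let $d=\dim B$, $\ell=\lceil N^{1/5}\rceil$ and $w=1/\ell$. For $\boldsymbol\theta\in\Theta^N$, let $\hat\pi$ be the empirical distribution of its coordinates, and put $\bar\rho=\bar\rho_{\hat\pi}$. All error terms below are uniform in $\boldsymbol\theta$ and in the competitor. We construct a $q$-measurement in two steps.

The first step is the gentle tomography of [21]. Fix an orthonormal basis of $d^2$ Hermitian operators $O$ on $B$. For each $O$ in turn, choose $j\in\{0,\dots,\ell-1\}$ uniformly at random. Measure projectively which cell of the grid $jw^2+w\mathbb Z$ contains $\bar O$.

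In the state $\rho_N(\boldsymbol\theta)$, the observable $\bar O$ has mean $\mathrm{Tr}O\bar\rho$ and variance at most $1/N$. For all but at most one $j$, this mean is at least $w^2/2$ away from the grid. The cell containing the mean then has probability at least $1-4/(Nw^4)=1-o(1)$.

Apply the gentle measurement lemma to each of these $d^2$ projectors and use the triangle inequality. Up to a trace-norm error $o(1)$, the step leaves the sensors in the state $\rho_N(\boldsymbol\theta)$ and reports the cells that contain the means. From the record we compute a block-diagonal state $\hat\tau$ with $\|\hat\tau-\bar\rho\|_1=O(w)$. Put
$$\nu=(1-w)\hat\tau+w\mathbb 1/d=\bigoplus_z\nu_z .$$
Then $s(\nu)=s(\hat\pi)+o(1)$. The second step depends on this value.

*Case 1: $s(\nu)\le q-\beta$.* Define
$$Y=-\bigoplus_z\log\frac{\nu_z}{\mathrm{Tr}\,\nu_z},$$
so that $0\le Y\le\log(d/w)$ and $\mathrm{Tr}Y\nu=s(\nu)$. Measure the block label of every sensor, which does not disturb $\rho_N(\boldsymbol\theta)$. Then measure the projector $\{\bar Y\le q\}$. Within each sequence of blocks $2^{-N\bar Y}$ has trace one, so the projector has rank at most $2^{qN}$ there. On success, we store the state in $E$.

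The mean of $\bar Y$ is at most $q-\beta+O(w\log N)$, and its variance is $O(\log^2N/N)$. Thus success has probability $1-o(1)$, and $\rho_N(\boldsymbol\theta)$ can be recovered from the memory and the record with error $o(1)$. Given $(F,\hat\theta_F)$, our estimator recovers the state and applies this pair. Its risk is at most $R(\hat\theta_F,\boldsymbol\theta)+o(1)$.

*Case 2: $s(\nu)>q-\beta$.* For large $N$ this requires $s(\hat\pi)\ge q-2\beta$. If $q>q^*$ and $\beta$ is small, that is impossible, so we may act arbitrarily and obtain $\epsilon_N(q)\to0$.

If $q<q^*$, apply (3) to the closed convex set $\{\pi:s(\pi)\ge q-2\beta\}$. This gives one single-sensor strategy whose Bayes risk is at most $r^*(q-2\beta)+\beta$ for every prior in the set. We apply it to each sensor. The resulting risk is its Bayes risk under $\hat\pi$, and the competitor's risk is non-negative.

Combining the cases, for $q<q^*$ we have
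$$\limsup_N\epsilon_N(q)\le r^*(q-2\beta)+\beta .$$
By compactness and the continuity of $r$ and $s$, the right-hand side tends to $r^*(q)$ as $\beta\to0$. ∎

*Proof of Theorem 3.1.* If $\rho$ is classical then so is $\rho_N$, and $\epsilon_N=0$ by [1, Theorem 3.1]. Otherwise $q^*>0$, and Theorem 4.1 with $q=0$ gives $\epsilon_N\to r^*(0)=r^*$.

For the last claim, take a spanning prior $\pi$. Two of its states, $\rho_t$ and $\rho_u$, do not commute, so they are not orthogonal. By compactness, $l=\min_a[L(a,t)+L(a,u)]>0$. Every strategy therefore has Bayes risk at least
$$l\,\min(\pi_t,\pi_u)\big(1-\tfrac12\|\rho_t-\rho_u\|_1\big)>0,$$
so $r^*\ge r(\pi)>0$. If some measurement is $\eta$-multiplicatively optimal, Proposition 4.2 with $q=0$ gives
$$r(\pi)-2^{-cN}\le(1+\eta)2^{-cN}.$$
Thus $\eta>2^{cN/2}$ for large $N$. ∎

## Appendix D: Many Copies and Local Optimality

*Proof of Theorem 5.1.* Choose the phase of $|\psi(\theta)\rangle$ so that $\langle\psi|\psi'\rangle=0$. Then $\mathcal F=4\|\psi'\|^2$. Fix an interior point $\theta_0$ and put $\mathcal F_0=\mathcal F(\theta_0)$. As $\theta,\theta'\to\theta_0$,
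$$\langle\psi(\theta)|\psi(\theta')\rangle=1+\int_\theta^{\theta'}\langle\psi(\theta)-\psi(y)|\psi'(y)\rangle\,dy=1-\frac{\mathcal F_0+o(1)}8(\theta'-\theta)^2 .$$

Let $T\subset\mathbb R$ be finite, and consider the parameter values $\theta_0+t/\sqrt{n\mathcal F_0}$ with $t\in T$. The Gram matrix of the corresponding $n$-copy vectors tends to $e^{-(t-u)^2/8}$. This is the Gram matrix of the normalised wavefunctions $g_t(x)\propto e^{-(x-t)^2/4}$. Up to an isometry, any finite family of vectors consists of the columns of the square root of its Gram matrix. We may therefore regard the $n$-copy vectors as converging to the $g_t$ in one fixed finite-dimensional space.

Let $\epsilon^T_N(q)$ be the excess risk for the family $\{g_t:t\in T\}$ under least-squares loss. An $\epsilon$-additively optimal $q$-measurement for the full $n$-copy problem remains so on the above parameter values, since projecting estimates onto their convex hull cannot increase the loss. Changing variable to $t$ multiplies risks by $n\mathcal F_0$. For fixed $N$, replacing the vectors by their limits changes all risks by a uniform $o(1)$. Hence
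$$\liminf_{n\to\infty}n\mathcal F_0\,\epsilon_{N,n}(q)\ge\epsilon_N^T(q).$$
The $g_t$ are pure and pairwise non-orthogonal. By Theorem 4.1, $\lim_N\epsilon^T_N(q)\ge r(\pi)$ for any prior $\pi$ on $T$ with $S(\bar\rho_\pi)>q$. It remains to find such finite priors with $r(\pi)\ge1-o(1)$.

Take a smooth probability density $f$ supported in $[-1,1]$ with finite Fisher information $I$, and put $f_b(t)=f(t/b)/b$. The family $g_t$ has quantum Fisher information $1$, so every measurement has Fisher information at most $1$ [23]. The van Trees inequality [22] then bounds every Bayes risk under $f_b$ below by $(1+I/b^2)^{-1}$. The mean state has purity
$$\iint f_b(t)f_b(u)\,e^{-(t-u)^2/4}\,dt\,du=O(1/b).$$
Rounding $t$ to a sufficiently fine finite grid in $[-b,b]$ changes this purity by an arbitrarily small amount. The same is true, uniformly, of the Bayes risks of all strategies with estimates in $[-b,b]$. Since $S(\bar\rho)\ge-\log\mathrm{Tr}\bar\rho^2$, taking $b\to\infty$ supplies the required priors. Taking the supremum over $\theta_0$ completes the proof. ∎

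*Proof of Theorem 5.2.* Let $\mu$ be the uniform prior on $\Theta$, and put $r=r(\mu)$. Choose a pair $(M,\hat\theta_M)$ with Bayes risk at most $r+\epsilon/4$, and apply it to each sensor. The resulting risk is $\frac1N\sum_iR(\hat\theta_M,\theta_i)$. By Hoeffding's inequality, this is at most $r+\epsilon/2$ outside a set of exponentially small $\mu^{\otimes N}$-measure. It suffices to show that every competitor has risk at least $r-\epsilon/2$ outside such a set.

Put $\lambda=\epsilon/(2L_{\max}^2)$, and define
$$X_a=\int e^{-\lambda L(a,\theta)}\rho(\theta)\,d\mu(\theta)\ge0,\qquad v=\sup\sum_k\mathrm{Tr}[F_kX_{a_k}],$$
where the supremum is over single-sensor measurements $\{F_k\}$ and estimates $a_k$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
$$v\le1-\lambda r+\lambda^2L_{\max}^2/2\le e^{-\lambda(r-\epsilon/4)} .$$

For any finite set of estimates, duality for state discrimination [24] gives an operator $Y$ with $\mathrm{Tr}Y\le v$ and $Y\ge X_a$ for all $a$ in the set. By compactness, a single $Y$ works for all $a\in\mathcal A$. As the $X_a$ are positive, $Y^{\otimes N}\ge X_{a_1}\otimes\dots\otimes X_{a_N}$.

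For any $N$-sensor pair $(F,\hat\theta_F)$, Jensen's inequality now gives
$$\int e^{-\lambda NR(\hat\theta_F,\boldsymbol\theta)}\,d\mu^{\otimes N}(\boldsymbol\theta)\le\sum_k\mathrm{Tr}[F_kY^{\otimes N}]\le e^{-\lambda N(r-\epsilon/4)} .$$
By Markov's inequality, the set on which $R(\hat\theta_F,\boldsymbol\theta)<r-\epsilon/2$ has $\mu^{\otimes N}$-measure at most $e^{-\lambda\epsilon N/4}$. ∎
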